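# Potential Conditional Mutual Information: Minimax Rates under Weak Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential conditional mutual information (qCMI) is the value that $I(X;Y|Z)$ would take if $(X,Z)$ had a prescribed density $q$ and the channel to $Y$ were unchanged. Rahimzamani and Kannan proved that it can be estimated consistently, with no rate, when the observed input density is smooth and comparable to $q$. We determine the minimax rate up to logarithmic factors. The input law may be rough, may have atoms, and may give unbounded importance weights. The result covers channels of every Hölder smoothness that are bounded below, and channels of smoothness at most two that may vanish. Our estimator needs no knowledge of the input law. In both cases there is a regime in which poor overlap and the nonlinearity of qCMI together force a slower rate than either does alone. We also prove asymptotic normality with the efficient variance.

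## 1 Introduction

Let $X,Y,Z$ take values in unit cubes of dimensions $d_x\ge1$, $d_y\ge1$, $d_z\ge0$. Put $W=(X,Z)$, $m=d_x+d_z$ and $d=m+d_y$. Let $P$ be the law of the input $W$, and let the *channel* $f(w,y)$ be the conditional density of $Y$ given $W=w$. For a known density $q$ on $[0,1]^m$, write

$$\langle v\rangle=\int q(w)v(w,y)\,dw\,dy,\qquad Mv(x,z,y)=\int v(x',z,y)\,q(x'|z)\,dx' .$$

With $\phi(a)=a\log a$, the potential conditional mutual information is

$$I(f)=\langle\phi(f)\rangle-\langle\phi(Mf)\rangle. \tag{1}$$

It is to be estimated from $N$ independent samples with $W_i\sim P$ and $Y_i\sim f(W_i,\cdot)$.

Rahimzamani and Kannan [1] introduced this functional. Their main theorem says that a nearest neighbor estimator with kernel importance weights converges to $I(f)$ in probability. It assumes bounded Hessians for the observed and the potential joint densities, and an input density $p$ with $p/q$ bounded above and below. These conditions exclude many of the unevenly sampled inputs for which qCMI was designed.

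*An Example*: Let the variables be scalar, $q$ uniform, and $p(x,z)\propto(1-|x-z|)^a$ with $a>0$, so that $X$ tends to follow $Z$. The weights $q/p$ are unbounded, and their variance is infinite for $a\ge2$. For a channel that is bounded below and has bounded second derivatives, our estimator has error $N^{-\min\{1/2,\,4/(6+a)\}}$ up to logarithms, without knowing $a$.

*The Overlap Condition*: Writing $|E|$ for Lebesgue measure, we ask only that

$$P(E)\ge c_0|E|^{1+\beta}\quad\text{for all Borel }E\subset[0,1]^m, \tag{2}$$

for some unknown $c_0>0$ and $\beta\ge0$. A density bounded below gives $\beta=0$. For $\beta>0$, Hölder's inequality shows that $\int p^{-1/\beta}<\infty$ suffices. The example has $\beta=a/2$, because $\{1-|x-z|\le u\}$ has area $u^2$.

*Related work*: The theorem of [1] extends a consistency theorem of Gao et al. [2] for $d_z=0$. Later nearest neighbor estimators [3, 4] treat information under the sampling law. We know of no earlier rate for qCMI.

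For a directly sampled density of smoothness $s$, smooth integral functionals have minimax exponent $\min\{1/2,4s/(4s+d)\}$ [5, 6, 7]. For entropy without a lower bound on the density, and $s\le2$, the exponent is $\min\{1/2,s/(s+d)\}$ [8]. Weak overlap has been studied for linear functionals [9, 10, 11] and for regression [12, 13]. The closest of these works is Mou et al. [10], who show how smoothness compensates for a vanishing input density when a linear functional is estimated.

Several of our tools are borrowed. Taylor expansion around a pilot, with truncated multiresolution estimates of the higher terms, comes from [5, 7, 14]. Minimizing a bias and variance bound given the inputs follows [15]. The lower bounds use random signs as in [5], moment matching as in [8, 16], and priors on the input density as in [17, 18]. The new step is to truncate each product of resolutions to its own data-dependent region, and to show that this is optimal at every order of the expansion (Lemma 3).

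*Main Contributions*:

1. We find the minimax exponent of qCMI for every $\beta\ge0$ and attain it without knowing $\beta$ (Theorems 1 and 2).
2. We prove a central limit theorem with the efficient variance, with no smoothness of the input density (Theorem 3).
3. Under the hypotheses of [1], for arbitrary $q$, we improve consistency to the rate $N^{-2/(d+2)}\log N$, whose exponent is optimal (Theorem 4).

## 2 Estimator

The estimator uses the smoothness $s$ and bounds $\lambda\le f\le L$, where $0\le\lambda\le1\le L$. Put $r=\lceil s\rceil-1$. Let $K=9+\lceil2m/s\rceil$ if $\lambda>0$, and $K=1$ if $\lambda=0$. Split the sample into folds $0,\dots,K$ of size $n=\lfloor N/(K+1)\rfloor$. Dyadic cubes of level $j$ have side $h_j=2^{-j}$, and we use the levels $0\le j\le j_*=\lceil m^{-1}\log_2N\rceil$.

### 2.1 Channel estimation

Cut each dyadic cube of $[0,1]^m$ into $J^m$ congruent *cells*. Take $J$ to be a fixed power of two so large that every polynomial $g$ of degree at most $r$ on the cube oscillates by at most $\frac12\|g\|_\infty$ on each cell. Such a $J$ exists by equivalence of norms.

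If each cell $S$ carries a probability measure $\mu_S$, then $\max_S|\mu_Sg|\ge\frac12\|g\|_\infty$. Hence the polynomial minimizing $\sum_S(\mu_Sg-c_S)^2$ is unique. It has the form $\sum_Sc_S\ell_S$, where

$$\|\ell_S\|_\infty\le2,\qquad \sum_S(\mu_Sg)\,\ell_S=g\quad(\deg g\le r). \tag{3}$$

Let $n(A)$ be the smallest number of inputs that any fold puts in any cell of the cube $A$. Let $A_j(w)$ be the level-$j$ cube containing $w$. The local sampling intensity is

$$\nu_j(w)=\min_{i\le j}\ n(A_i(w))/h_i^m .$$

It is an integer in $[0,N]$ and is nonincreasing in $j$.

Let $\Pi_j(y,y')$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $r$ on the level-$j$ cubes of $[0,1]^{d_y}$. It is $O(h_j^{-d_y})$, and it vanishes unless $y$ and $y'$ share a cube. Where $\nu_j(w)>0$, fold $l$ gives the fit

$$\hat F^l_j(w,y)=\sum_{S\text{ cell of }A_j(w)}\frac{\ell_S(w)}{n_S}\sum_{i\in\text{fold }l:\ W_i\in S}\Pi_j(y,Y_i). \tag{4}$$

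Here $n_S$ counts the inputs of the fold in $S$, and $\mu_S$ is their empirical law.

### 2.2 Truncated products

Throughout, $T$ denotes either the identity or $M$. Both are Markov operators with $\langle Tv\rangle=\langle v\rangle$. Given a pilot $\tilde f$, we must estimate $\langle a\,(T(f-\tilde f))^k\rangle$ for a known function $a$. Define the increments

$$\hat\Delta^l_0=\hat F^l_0-\tilde f,\qquad \hat\Delta^l_j=\hat F^l_j-\hat F^l_{j-1}.$$

We keep an increment only where the intensity reaches a threshold $\tau$. Put $\gamma_j=1\{\nu_j\ge\tau\}/\nu_j$, with $0/0=0$. For $\mathbf j\in\{0,\dots,j_*\}^k$, define the bias and variance bounds

$$B_{\mathbf j}(\tau)=\big|\{\nu_{\max\mathbf j}<\tau\}\big|\prod_{l=1}^kh_{j_l}^s,$$

$$V_{\mathbf j}(\tau)=\sum_T\ \sum_{\emptyset\ne G\subset\{1,\dots,k\}}\frac{\min_{l\in G}h_{j_l}^d}{\prod_{l\in G}h_{j_l}^d}\,\Big\langle\prod_{l\in G}T\gamma_{j_l}\Big\rangle\prod_{l\notin G}h_{j_l}^{2s}. \tag{5}$$

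They depend on the data only through the inputs. Let $\tau_{\mathbf j}$ minimize $B_{\mathbf j}+\sqrt{V_{\mathbf j}}$ over $\{1,\dots,N+1\}$, and let $e_{\mathbf j}$ be the minimum. Set

$$U_k^T(a)=\sum_{\mathbf j}\Big\langle a\prod_{l=1}^kT\big(1\{\nu_{j_l}\ge\tau_{\mathbf j}\}\,\hat\Delta^l_{j_l}\big)\Big\rangle. \tag{6}$$

### 2.3 qCMI estimator

**Algorithm 1.** If $\nu_0=0$, return $0$. Otherwise proceed as follows.

- **Step 1.** Let $j(w)$ be the largest $j$ with $\nu_j(w)h_j^{d+s}\ge1$, and put $h(w)=h_{j(w)}$. Let $\tilde f(w,y)$ be $\hat F^0_{j(w)}(w,y)$ clipped to $[\max\{\lambda,h(w)^s\},L]$.
- **Step 2.** For both choices of $T$, compute
$$\hat I^T=\langle\phi(T\tilde f)\rangle+\sum_{k=1}^KU_k^T\big(\phi^{(k)}(T\tilde f)/k!\big).$$
- **Return** $\hat I$, the value $\hat I^{\rm Id}-\hat I^M$ clipped to $[0,\log L]$.

## 3 Properties

Let $\mathcal H^s(L)$ be the set of functions on $[0,1]^d$ whose derivatives of orders $0,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $L$.

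**Assumption 1.**

a) $q\le\bar q$ for a constant $\bar q$.

b) $f\in\mathcal H^s(L)$ and $f\ge\lambda$.

c) $P$ satisfies (2).

Define

$$\theta_1=\min\Big\{\frac12,\ \frac sm,\ \frac{m+s}{m+2s+m\beta}\Big\},$$

$$\theta_+=\min\Big\{\theta_1,\ \frac{4s}{4s+d},\ \frac{2m+4s}{2m+4s+d_y+2m\beta}\Big\},\qquad 
\theta_0=\min\Big\{\theta_1,\ \frac{s}{s+d},\ \frac{m+s}{d+s+m\beta}\Big\}.$$

Put $\theta=\theta_+$ if $\lambda>0$, and $\theta=\theta_0$ if $\lambda=0$.

**Theorem 1.** *Let Assumption 1 hold, with any $s>0$ if $\lambda>0$, and with $0<s\le2$ if $\lambda=0$. Then for $N\ge2$,*
$$\mathbb E|\hat I-I(f)|\le C\,N^{-\theta}(\log N)^{K+3},$$
*where $C$ depends only on the dimensions and the constants in Assumption 1.*

*Proof.* See Appendices A–D.

**Theorem 2.** *Fix any $q$ bounded above and away from zero. Let $s>0$, $\beta\ge0$, $0\le\lambda\le1/2$, $0<c_0\le2^{-1-\beta}$, and let $L$ be at least a constant $L_0(s,d)$. There is $c>0$ such that, for large $N$, every estimator $\check I$ satisfies*
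$$\sup_{(f,P)}\mathbb E|\check I-I(f)|\ge c\,N^{-\theta}(\log N)^{-4},$$
*where the supremum is over the pairs satisfying Assumption 1.*

*Proof.* See Appendix E.

The exponent $s/m$ comes from the unknown rough input law. The other lower bounds hold even when $P$ is known, and they arise as follows.

| Perturbation of the channel | Over a fixed region | In a small, poorly sampled region |
|---|---|---|
| One smooth bump | $\frac12$ | $\frac{m+s}{m+2s+m\beta}$ |
| Rapid oscillation | $\frac{4s}{4s+d}$ | $\frac{2m+4s}{2m+4s+d_y+2m\beta}$ |
| Bumps where $f$ is near zero | $\frac s{s+d}$ | $\frac{m+s}{d+s+m\beta}$ |

The last two entries on the right can each be the unique minimum. Take $m=s=2$. With $d_y=14$ and $\beta=3$ we get $\theta_+=6/19$, while its other terms are at least $1/3$. With $d_y=3$ and $\beta=4$ we get $\theta_0=4/15$, while its other terms are at least $2/7$. So the rate cannot be found by taking the worse of the linear rate under weak overlap and the entropy rate under good overlap.

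In the regular case the logarithms can be removed.

**Theorem 3.** *Let a) and b) hold with $\lambda>0$ and $s>\max\{m/2,d/4\}$. There is an estimator $\hat I'$ such that, whenever $P$ has a density $p$ with $\int1/p<\infty$,*
$$\sqrt N(\hat I'-I(f))\Rightarrow\mathcal N(0,\sigma^2),\qquad \sigma^2=\int\frac{q(w)^2}{p(w)}\operatorname{Var}\big(a_0(w,Y)\mid W=w\big)\,dw,$$
*where $a_0=\log(f/Mf)$.*

*Proof.* See Appendix F.

Here $\sigma^2$ is the usual efficiency bound, the variance of the influence function $(q/p)(a_0-\mathbb E[a_0|W])$. By Theorem 2, a uniform root-$N$ rate is impossible if $s<m/2$ or $s<d/4$.

We now compare with [1], reading its Hessian bound as a Lipschitz bound on the gradient over the cube. For uniform $q$, its hypotheses imply Assumption 1 with $s=2$ and $\lambda=\beta=0$. They also allow $q$ and $p$ to vanish together. The next theorem covers that case too.

**Theorem 4.** *Let $q$ be any density and let $s>0$. Uniformly over joint densities $pf\in\mathcal H^s(L)$ with $f\le L$ and $q\le Lp$, some estimator has expected error $O\big((N^{-s/(s+d)}+N^{-1/2})\log N\big)$.*

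*Proof.* See Appendix G.

Thus parts (c)–(e) of the assumption in [1] already give the rate $N^{-2/(d+2)}\log N$. The construction in Section E.3, with $P$ and $q$ uniform, shows that this exponent cannot be improved.

## 4 Future Directions

1. *Logarithms*: Theorems 1 and 2 identify the exponent, but not the power of $\log N$.
2. *Smoother vanishing channels*: For $\lambda=0$ and $s>2$, we have no matching upper bound under (2).
3. *Practical estimators*: Algorithm 1 takes $s$ as known and requires numerical integration. We have not tested it numerically, and we claim no rate for the nearest neighbor estimator of [1].

## Appendix A. Proof of Theorem 1

The constants in $\lesssim$ depend only on the fixed parameters. Since $0\le I(f)\le\log L$, clipping does not increase the error, and we may assume that $N$ is large.

Let $\Omega$ be the event that every fold puts at least $nP(S)/2-8\log N$ inputs in every cell $S$. If $nP(S)\le16\log N$, this is automatic. Otherwise Chernoff's bound gives failure probability at most $e^{-nP(S)/8}\le N^{-2}$. There are $O(N)$ cells, so $\mathbb P(\Omega^c)\lesssim1/N$.

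Write $\mathbb E_0$ for expectation given all inputs and all of fold $0$.

**Lemma 1.** *If $a$ is bounded and determined by the inputs and fold $0$, then for $1\le k\le K$,*
$$\mathbb E_0\big|U_k^T(a)-\langle a\,(T(f-\tilde f))^k\rangle\big|\lesssim\|a\|_\infty\Big(N^{-s/m}+\sum_{\mathbf j}e_{\mathbf j}\Big).$$

**Lemma 2.** *There are constants $0<c_1\le1\le C_1$ such that the following holds on $\Omega$. Let $j\le j_*$, $0<u\le1$ and $\bar u=\max\{u,h_j^m\}$. If $N\bar u^\beta h_j^m\ge C_1\log N$, then $\{\nu_j<c_1N\bar u^\beta\}$ has measure at most $u$, and it is empty when $u\le h_j^m$.*

In particular, $\nu_0>0$ on $\Omega$. Put $t=1/\theta$ and $\rho=(C_1\log N/N)^{1/t}$.

**Lemma 3.** *On $\Omega$, $e_{\mathbf j}\lesssim\rho\sqrt{\log N}$ for every $\mathbf j$ of length at most $K$.*

**Lemma 4.** *Let $R^T$ be the remainder in the order-$K$ Taylor expansion of $\phi(Tf)$ around $T\tilde f$. On $\Omega$, $\mathbb E[\langle|R^T|\rangle\mid W_1,\dots,W_N]\lesssim\rho\log^3N$.*

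The Taylor coefficients in Step 2 are bounded if $\lambda>0$. If $\lambda=0$, the only coefficient is $\phi'(T\tilde f)=O(\log N)$, because $\tilde f\ge h_{j_*}^s$. There are $O(\log^KN)$ indices $\mathbf j$, and $N^{-s/m}\le\rho$. Lemmas 1, 3 and 4 therefore bound the expected error by a constant times
$$\rho(\log N)^{K+3/2}+\rho\log^3N+N^{-1}.$$
Since $\theta\le1/2$, the theorem follows. ∎

## Appendix B. Proof of Lemma 1

*Bias.* Put $F^l_j=\mathbb E_0\hat F^l_j$ where $\nu_j>0$, and $F^l_j=f$ elsewhere. On a level-$j$ cube of $[0,1]^d$, the function $f$ is within $O(h_j^s)$ of a polynomial of degree at most $r$. Both $\Pi_j$ and (3) reproduce this polynomial, and both are bounded in the supremum norm. Hence

$$|F^l_j-f|\lesssim h_j^s. \tag{7}$$

Define $\Delta^l_0=F^l_0-\tilde f$ and $\Delta^l_j=F^l_j-F^l_{j-1}$. Then $|\Delta^l_j|\lesssim h_j^s$, and $\sum_j\Delta^l_j=f-\tilde f+O(N^{-s/m})$.

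The folds are independent, so the mean of the $\mathbf j$-th term of (6) is obtained by replacing $\hat\Delta$ with $\Delta$. Deleting the indicators then changes it by at most a constant times
$$\|a\|_\infty\Big(\prod_lh_{j_l}^s\Big)\sum_l\big\langle T1\{\nu_{j_l}<\tau_{\mathbf j}\}\big\rangle\lesssim\|a\|_\infty B_{\mathbf j}(\tau_{\mathbf j}).$$
Without the indicators, the sum over $\mathbf j$ equals the target up to $O(\|a\|_\infty N^{-s/m})$.

*Variance.* Fix a fold and a level $j$. Write $\sim$ for membership in the same cube of level $\max\{j-1,0\}$. Up to a nonrandom term, $1\{\nu_j\ge\tau\}\hat\Delta_j$ is a sum of independent terms. The $i$-th is bounded by $\omega_i(w)h_j^{-d_y}1\{Y_i\sim y\}$, where
$$\sum_i\omega_i(w)\lesssim1,\qquad \omega_i(w)\lesssim\gamma_j(w)h_j^{-m}1\{W_i\sim w\}.$$
Since $f\le L$, its covariance at $\zeta=(w,y)$ and $\zeta'=(w',y')$ is in absolute value at most a constant times
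$$\gamma_j(w)\,h_j^{-m}1\{w\sim w'\}\big(1+h_j^{-d_y}1\{y\sim y'\}\big).$$
Apply $T$ in both arguments. The covariance $\Gamma_l$ of the $l$-th factor in (6) then satisfies

$$\sup_{\zeta'}|\Gamma_l(\zeta,\zeta')|\lesssim h_{j_l}^{-d}\,T\gamma_{j_l}(w),\qquad \langle|\Gamma_l(\zeta,\cdot)|\rangle\lesssim T\gamma_{j_l}(w). \tag{8}$$

The factors are independent, with means $O(h_{j_l}^s)$. The covariance of their product is therefore bounded by a constant times
$$\sum_{G\ne\emptyset}\ \prod_{l\in G}|\Gamma_l|\prod_{l\notin G}h_{j_l}^{2s}.$$
Integrate over $\zeta'$, using the second bound in (8) for one finest level in $G$ and the first bound for the others. Then integrate over $\zeta$. The variance of the $\mathbf j$-th term is $O(\|a\|_\infty^2V_{\mathbf j}(\tau_{\mathbf j}))$. Summing biases and standard deviations proves the lemma. ∎

## Appendix C. Proofs of Lemmas 2 and 3

### C.1 Proof of Lemma 2

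The set $E=\{\nu_j<c_1N\bar u^\beta\}$ is the disjoint union of the maximal dyadic cubes $A$ of level at most $j$ with $n(A)<c_1N\bar u^\beta|A|$. On $\Omega$, each such cube has a cell $S$ with
$$nP(S)/2\le c_1N\bar u^\beta|A|+8\log N\le(c_1+8/C_1)N\bar u^\beta|A|.$$
Apply (2) to the union of these cells:
$$c_0(J^{-m}|E|)^{1+\beta}\le2(N/n)(c_1+8/C_1)\,\bar u^\beta|E|.$$
For small $c_1$ and large $C_1$, this gives $|E|^{1+\beta}\le\frac12\bar u^\beta|E|$, so $|E|<\bar u$. If $\bar u=h_j^m$, then $E$ is empty, since it is a union of level-$j$ cubes. ∎

### C.2 Two inequalities

Let $\alpha\ge0$ satisfy $\alpha\le ts$ and $\alpha+m\beta\le t(m+s)$. Then

$$u^\beta h^\alpha\ge(uh^s)^t\qquad\text{for }0<h^m\le u\le1. \tag{9}$$

Indeed, after taking logarithms the claim is affine in $\log u$, and it holds at both endpoints. We may take $\alpha=m$ because $\theta\le\theta_1$. If $\theta=\theta_0$, we may also take $\alpha=d+s$.

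Next, for $\varepsilon\in\{0,1\}$ and $1\le i\le K$, we claim that

$$\mathsf L_i:=\varepsilon m(i\beta-1)+(i-1)d\ \le\ (it-2)(\varepsilon m+is)=:\mathsf R_i. \tag{10}$$

For $i=1$, the two cases say that $\theta\le\frac12$ and $\theta\le\frac{m+s}{m+2s+m\beta}$. This is all that is needed when $\lambda=0$.

For $i=2$, they say that $\theta\le\frac{4s}{4s+d}$ and $\theta\le\frac{2m+4s}{2m+4s+d_y+2m\beta}$.

For $i>2$, write $it-2=i(t-1)+(i-2)$ and expand:
$$\mathsf L_i=\tfrac i2\mathsf L_2+(i-2)\tfrac{\varepsilon m+d}2,\qquad \mathsf R_i\ge\tfrac i2\mathsf R_2+(i-2)\big(\varepsilon m+i(t-1)s\big).$$
The case $i=2$, $\varepsilon=0$ gives $i(t-1)s\ge d/2$. This proves (10).

### C.3 Proof of Lemma 3

It suffices to exhibit one good threshold. Write $\eta_l=h_{j_l}$ and $v=\rho/\prod_l\eta_l^s$. If $v\ge1$, the choice $\tau=N+1$ gives $V_{\mathbf j}=0$ and $B_{\mathbf j}\le\rho$.

Otherwise take $\tau=\lceil c_1Nv^\beta\rceil$, and put
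$$\Xi_l(u)=\big(c_1N\max\{u,\eta_l^m\}^\beta\big)^{-1}.$$
For $u\in[v,1]$ we have $u\eta_l^s\ge\rho$. By (9) with $\alpha=m$, Lemma 2 applies to $u$ and $j_l$. It gives $B_{\mathbf j}\le\rho$, and
$$\gamma_{j_l}\le\Xi_l(v)\ \text{ everywhere},\qquad |\{\gamma_{j_l}>\Xi_l(u)\}|\le u\quad(v\le u\le1).$$
The first of these bounds comes from the threshold if $v\ge\eta_l^m$, and from the emptiness assertion otherwise.

Fix $T$ and $G$ in (5). Relabel so that $1\in G$ and $\eta_1=\min_{l\in G}\eta_l$. We can write $\langle\prod_GT\gamma_{j_l}\rangle=\mathbb E\,Q$, where $Q=\prod_G\gamma_{j_l}(W'_l)$ and each auxiliary variable $W'_l$ has density $q$. For $T={\rm Id}$ these variables coincide. For $T=M$ they share their $Z$-coordinate and are conditionally independent given it.

Put $\Xi=\prod_G\Xi_l$ and $v'=\max\{v,\eta_1^m\}$. Then $Q\le\Xi(v)=\Xi(v')$, and a union bound gives $\mathbb P(Q>\Xi(u))\le K\bar qu$ for $u\in[v',1]$. Also $\Xi(u/2)\lesssim\Xi(u)$ and $v'\ge1/N$. Splitting at dyadic values of $u$ yields
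$$\mathbb E\,Q\lesssim\log N\max_{v'\le u\le1}u\,\Xi(u).$$

It remains to bound $u\,\Xi(u)\prod_{l\in G\setminus\{1\}}\eta_l^{-d}$. Write $u=e^{-ma}$ and $\eta_l=e^{-b_l}$. Then $0\le a,b_l\le b_1$ and $ma+s\sum_Gb_l\le\log(1/\rho)$. The quantity to be bounded is $(c_1N)^{-|G|}e^{\Lambda}$, where
$$\Lambda=-ma+m\beta\sum_{l\in G}\min\{a,b_l\}+d\sum_{l\in G\setminus\{1\}}b_l .$$
For $0\le x<b_1$, let $\varepsilon(x)=1\{x<a\}$ and $i(x)=\#\{l\in G:x<b_l\}$, so that $1\le i(x)\le|G|$. By (10),
$$\Lambda=\int_0^{b_1}\big[\varepsilon m(i\beta-1)+(i-1)d\big]dx\le(|G|t-2)\int_0^{b_1}(\varepsilon m+is)\,dx\le(|G|t-2)\log\frac1\rho .$$
Since $N\rho^t\ge1$, we get $N^{-|G|}e^\Lambda\le\rho^2$. Hence $V_{\mathbf j}\lesssim\rho^2\log N$. ∎

## Appendix D. Proof of Lemma 4

Expectations here are conditional on the inputs. Fix $(w,y)$ and write $h=h(w)$. Let $\bar f$ be the supremum of $f$ on the dyadic cube of side $h$ containing $(w,y)$.

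By the choice of $j(w)$, the independent summands of $\hat F^0_{j(w)}$ are $O(h^s)$, and their total variance is $O(\bar fh^s)$. The bias is $O(h^s)$ as in (7), and clipping adds at most $h^s$ to the error. Using Rosenthal's inequality for the second bound, we obtain

$$\mathbb E(\tilde f-f)^2\lesssim h^s(\bar f+h^s),\qquad \mathbb E|\tilde f-f|^{K+1}\lesssim h^{s(K+1)/2}. \tag{11}$$

### D.1 The case $\lambda>0$

Here $|R^T|\lesssim T(|f-\tilde f|^{K+1})$. If $Nh_j^{d+s+m\beta}\ge C_1\log N$, then Lemma 2 with $u=h_j^m$ gives $\nu_jh_j^{d+s}\ge1$ everywhere. Hence
$$\sup_wh(w)\lesssim(\log N/N)^{1/(d+s+m\beta)}.$$
The definition of $\theta_+$ gives $\theta(d+s)\le4s$ and $\theta m\beta\le m+s$. So $\theta(d+s+m\beta)\le5s+m\le s(K+1)/2$, and (11) bounds the expected remainder by $O(\rho)$.

### D.2 The case $\lambda=0$

Now $K=1$ and $R^T=\mathrm{kl}(Tf,T\tilde f)$, where $\mathrm{kl}(a,b)=a\log(a/b)-a+b\ge0$. By joint convexity of $\mathrm{kl}$, it suffices to treat $T={\rm Id}$. We have

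$$\mathrm{kl}(a,b)\lesssim\log(e+a/b)\,\frac{(a-b)^2}{a+b}. \tag{12}$$

For $a\le2b$ this follows from $\mathrm{kl}\le(a-b)^2/b$, and for $a>2b$ from $\mathrm{kl}\le a\log(a/b)$. Since $\tilde f\ge h^s$, (11) and (12) give
$$\mathbb E\,\mathrm{kl}(f,\tilde f)\lesssim h^s\log N\ \frac{\bar f+h^s}{f+h^s}.$$

The last ratio has average $O(\log N)$ over each dyadic cube of side $h$. To see this, note that $f$ is within $O(h^s)$ of an affine function on the cube, because $s\le2$. So $f+h^s\asymp g$ for an affine $g\ge h^s$. Use rescaled coordinates $x\in[0,1]^d$ measured from a vertex minimizing $g$. Then $g\ge x_i\max g/d$ for the steepest coordinate $i$. Thus $\max g/g\lesssim\min\{h^{-s},1/x_i\}$, whose integral is $O(\log N)$.

We have $j(w)<j_*$, because $\nu_{j_*}\le N$. The set $\{j(w)=j-1\}$ is a union of level-$j$ cubes contained in $E_j=\{\nu_jh_j^{d+s}<1\}$. Bounding the integral over each of these cubes by the integral over its parent gives
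$$\mathbb E\langle\mathrm{kl}(f,\tilde f)\rangle\lesssim\log^2N\sum_{j=1}^{j_*}h_j^s|E_j|.$$

Each summand is at most $\rho$. This is clear if $h_j^s\le\rho$. Otherwise put $u=\rho/h_j^s$. Then (9) with $\alpha=d+s$ gives $N\bar u^\beta h_j^{d+s}\ge C_1\log N$. So $E_j\subset\{\nu_j<c_1N\bar u^\beta\}$ for large $N$, and Lemma 2 gives $|E_j|\le u$. ∎

## Appendix E. Proof of Theorem 2

We use the method of two fuzzy hypotheses [19, Section 2.7.4]. Suppose two priors give sample laws within total variation $1/2$. Suppose also that $I\le c$ with probability at least $0.9$ under one prior, and $I\ge c+\Delta$ with probability at least $0.9$ under the other. Then the minimax risk is $\gtrsim\Delta$, since thresholding an estimator gives a test.

For $\eta\le1/2$, let $H=[0,\eta]^m$. Let $P_\eta$ have density $\eta^{m\beta}$ on $H$ and a constant density, necessarily at least $1$, elsewhere. It satisfies (2), because
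$$P_\eta(E)\ge|E\cap H|^{1+\beta}+|E\setminus H|^{1+\beta}\ge2^{-\beta}|E|^{1+\beta}.$$

Fix the following smooth functions.

- $b(w)\ge0$ is nonzero, with compact support in $(0,\frac12)\times(0,1)^{m-1}$. Its reflection in $x_1=\frac12$ is $b'$.
- $\kappa(y)$ is a density with compact support in $(\frac12,1)\times(0,1)^{d_y-1}$. Its reflection in $y_1=\frac12$ is $\kappa'$, and $\psi=\kappa-\kappa'$.
- $\chi(x_1)\in[0,1]$ vanishes on $[0,\frac12]$ and equals $1$ on $[\frac34,1]$. The bounds on $q$ give $M\chi\gtrsim1$.

Write $g_R$ for the copy of $g$ transported to a cube $R$ and extended by zero. For the compactly supported functions used below, sums $h^s\sum_Rc_Rg_R$ over disjoint cubes of side $h$, with $|c_R|\le2$, have bounded Hölder norm. All our channels therefore lie in $\mathcal H^s(L_0)$ for a suitable $L_0$. Outside Section E.3, they are at least $1/2$ for large $N$.

### E.1 One bump

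Let $f_v=1+(\epsilon\chi+v(w))\psi(y)$, where $\epsilon=1/(4\|\psi\|_\infty)$ and $v$ is uniformly small and supported in $\{x_1\le\frac12\}$. The function $\Phi(a)=\int\phi(1+a\psi)\,dy$ has $\Phi''\asymp1$ on the relevant range. Expanding (1) gives

$$I(f_v)=I(f_0)-\int gv+O\Big(\int v^2\Big),\qquad g=q\,[\Phi'(\epsilon M\chi)-\Phi'(0)]\asymp1. \tag{13}$$

Under $P_\eta$, compare $v=0$ with $v=\delta b_H$, where $\delta\le\eta^s$ and $\delta\to0$. The gap in $I$ is of order $\delta\eta^m$. The Kullback–Leibler divergence between the samples is $O(N\eta^{m+m\beta}\delta^2)$.

With a small constant $c$, the choice $\eta=1/2$, $\delta=cN^{-1/2}$ gives the exponent $1/2$. The choice $\eta=cN^{-1/(m+2s+m\beta)}$, $\delta=\eta^s$ gives $\frac{m+s}{m+2s+m\beta}$.

### E.2 Oscillations

Under $P_\eta$, compare $f=1$, for which $I=0$, with
$$f_\sigma=1+h^s\sum_R\sigma_R\big((b-b')\otimes\psi\big)_R .$$
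Here $R$ runs over the $\eta^mh^{-d}$ dyadic cubes of side $h$ in $H\times[0,1]^{d_y}$, and the $\sigma_R$ are independent fair signs. The Lebesgue mean of $f_\sigma$ in $x$ is $1$, and $Mf_\sigma$ does not depend on $x$. Hence
$$I(f_\sigma)=\langle\mathrm{kl}(f_\sigma,Mf_\sigma)\rangle\gtrsim\int(f_\sigma-Mf_\sigma)^2\ge\int(f_\sigma-1)^2\asymp\eta^mh^{2s}.$$
Let $\sigma'$ be an independent copy of $\sigma$. For some $\iota\asymp\eta^{m\beta}h^{2s+d}$, the second moment of the mixture likelihood ratio is
$$\mathbb E\Big(1+\iota\sum_R\sigma_R\sigma_R'\Big)^N\le\exp\big(N^2\iota^2\eta^mh^{-d}/2\big).$$
Choose a dyadic $h$ for which $N^2\eta^{m+2m\beta}h^{4s+d}$ is small and of constant order. Taking $\eta=1/2$ gives the exponent $\frac{4s}{4s+d}$. Taking $\eta=h$ gives $\frac{2m+4s}{2m+4s+d_y+2m\beta}$.

### E.3 Vanishing channels

Let $D=2\lceil\log N\rceil$. Consider the two priors under which $\xi=\cos\vartheta$ and $\vartheta$ has density $(1\pm\cos D\vartheta)/2\pi$ on $[0,2\pi]$. The two values of $\mathbb Eg(\xi)$ differ by the $D$-th cosine coefficient of $g(\cos\vartheta)$. In particular, the moments of $\xi$ of order below $D$ agree.

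Attach independent copies $\xi_R$ to disjoint regions $R$. Suppose that the joint density of $(W,Y)$ is affine in $\xi_R$ alone on $R$, that it is fixed outside the regions, and that each region has probability at most $1/N$. Then the two mixture densities agree on all samples with fewer than $D$ points in each region. The remaining samples have probability at most

$$\sup_\xi\sum_R\frac{(N\,\mathbb P_\xi(R))^D}{D!}\le\frac N{D!}\to0. \tag{14}$$

So the total variation distance tends to zero.

Now let $\lambda=0$. Under $P_\eta$, take
$$f=\chi+\Big(1-\chi-h^s\sum_Ab_A\Big)\kappa+h^s\sum_R\big[(1+\xi_R)(b\otimes\kappa)_R+(1-\xi_R)(b\otimes\kappa')_R\big].$$
Here $A$ and $R$ run over the dyadic cubes of side $h$ in $H$ and in $H\times\{y_1\le\frac12\}$, respectively. For small $h$, this is a conditional density with $f\ge\chi$. Each $R$ has probability of order $\eta^{m\beta}h^{s+d}$. Choose $h$ so that this probability is at most $1/N$ and of that order. Then (14) applies.

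On $R$, only its two bumps are nonzero. They have disjoint supports and are reflections of each other in $y$. So $R$ contributes to $\langle\phi(f)\rangle$ a constant plus
$$c_R\,[\phi(1+\xi_R)+\phi(1-\xi_R)],\qquad c_R\asymp h^{s+d}.$$
From the series $\log(1+\cos\vartheta)=-\log2+2\sum_{k\ge1}(-1)^{k+1}\cos(k\vartheta)/k$, the $D$-th cosine coefficient of the bracket is $4/(D(D^2-1))$.

Since $Mf\gtrsim1$, Taylor expansion at $\xi=0$ gives
$$\langle\phi(Mf)\rangle=\text{const}+\sum_Rc_R'\xi_R+O(\eta^mh^{2s}),\qquad |c_R'|\lesssim h^{s+d}.$$
Thus, up to $O(\eta^mh^{2s})$, $I$ is a sum of independent terms whose total mean differs between the priors by order $\eta^mh^sD^{-3}$. The standard deviation of this sum is $O(\eta^mh^{s+d_y/2})$, because $\eta\ge h$. Both errors are negligible, as $h$ is polynomially small in $N$.

Taking $\eta=1/2$ gives the exponent $\frac s{s+d}$, and taking $\eta=h$ gives $\frac{m+s}{d+s+m\beta}$. Each bound carries the factor $(\log N)^{-3}$.

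### E.4 Rough inputs

Only the case $\theta=s/m$ remains, so $s/m\le1/2$. Let $h=h_{j_*}$, and put
$$\mu(\xi)=D^2(\cosh(1/D)+\xi)\in[\tfrac12,3D^2].$$
In each dyadic cube $A\subset[0,\frac12]^m$ of side $h$, choose a subcube $A'$ of volume $|A|/(6D^2)$, and call its side $h'$.

Let $p=\mu(\xi_A)$ on $A'$. On $A\setminus A'$, let $p$ be the constant that makes $P(A)=|A|$. Elsewhere let $p=1$. Then $p\ge1/2$, so (2) holds. Use the channel $f_v$ of Section E.1 with
$$v=(h')^s\sum_Ab_{A'}/\mu(\xi_A).$$
The product $pv$ does not depend on $\xi$. Hence $pf_v$ is affine in $\xi_A$ on $A\times[0,1]^{d_y}$, a region of probability $h^m\le1/N$. So (14) applies.

By (13),
$$I=\text{const}-\sum_Ac_A/\mu(\xi_A)+O(h^{2s}),\qquad c_A\asymp(h')^{s+m}.$$
The identity
$$\frac{\sinh\alpha}{\cosh\alpha+\cos\vartheta}=1+2\sum_{k\ge1}(-e^{-\alpha})^k\cos k\vartheta$$
shows that the $D$-th cosine coefficient of $1/\mu$ is of order $1/D$. The prior means of the sum therefore differ by order $h^sD^{-3-2s/m}\gtrsim N^{-s/m}D^{-4}$. Its standard deviation, which is $O(h^{s+m/2})$, and the remainder are negligible. ∎

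## Appendix F. Proof of Theorem 3

By the Cauchy–Schwarz inequality, (2) holds with $\beta=1$. Put $\epsilon=1/(4(d+s))$, choose $j_0$ with $h_{j_0}\asymp N^{-\epsilon}$, and now let $K=\lceil1/(s\epsilon)\rceil$. Give folds $0,\dots,K$ the size $n=\lfloor N/\log N\rfloor$. We apply the earlier lemmas to these $(K+1)n$ samples. The remaining $N'\sim N$ samples form the *main fold*. If a required fit is undefined, return $0$; this has probability tending to zero.

### F.1 The pilot

Let $\tilde f$ be $\hat F^0_{j_0}$ clipped to $[\lambda,L]$. On $\Omega$, Lemma 2 gives $\nu_{j_0}\gtrsim nh_{j_0}^m$ everywhere. So the pointwise variance of the fit, given the inputs, is $O(1/(nh_{j_0}^{m+d}))$.

The centered fit is a piecewise polynomial, so its squared supremum is at most $Ch_{j_0}^{-d}$ times its squared $L^2$ norm. Since $(2d+m+2s)\epsilon<1$, we get $\|\tilde f-f\|_\infty\lesssim h_{j_0}^s$ with probability tending to one. On this event the Taylor remainder is $o(N^{-1/2})$.

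### F.2 Terms of order at least two

Use (6) with levels $j\ge j_0$ only, and with $\hat\Delta^l_{j_0}=\hat F^l_{j_0}-\tilde f$. The bound $|\Delta^l_j|\lesssim h_j^s$ still holds, and so does Lemma 1. The smoothness hypothesis allows a choice of $t$ with
$$\max\Big\{\frac ms,\ \frac{2m}{m+s},\ 1+\frac d{4s},\ 1+\frac{2m+d_y}{2m+4s}\Big\}\le t<2 .$$

Repeat Section C.3 with this $t$. Inequality (9) holds with $\alpha=m$, and (10) holds for $i\ge2$. Also $\mathsf L_1=0$, because $\beta=1$. So the bounds on $B_{\mathbf j}$ and on the terms of (5) with $|G|\ge2$ are unchanged.

A term with $|G|=1$ is $O(h_{j_0}^{2s}\log N/n)$, because $u\,\Xi(u)\lesssim1/n$ and $k\ge2$. Thus every Taylor term of order $k\ge2$ is estimated with error $o_{\mathbb P}(N^{-1/2})$.

### F.3 The linear term

The terms of orders zero and one in the expansion of (1) sum to $\langle af\rangle$, where $a=\log(\tilde f/M\tilde f)$.

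Starting from the unit cube, split a dyadic cube of level below $j_*$ whenever every cell of each child holds at least $\log^2N$ inputs of the main fold. Call the final cubes *leaves*. With $n_S$ and $\ell_S$ computed from the main fold, estimate $\langle af\rangle$ by
$$\hat\Lambda=\sum_{\text{leaves }A}\ \sum_{S\text{ cell of }A}\frac1{n_S}\sum_{W_i\in S}\Psi_S(Y_i),\qquad\Psi_S(y)=\int_Aq(w)\ell_S(w)a(w,y)\,dw.$$
The estimator $\hat I'$ is $\hat\Lambda$ plus the estimated terms of Section F.2.

By Bernstein's inequality, with probability tending to one,
$$|n_S-N'P(S)|\lesssim\sqrt{NP(S)\log N}+\log N$$
for all dyadic cubes $S$ of level at most $2j_*$. Condition on any sequence of inputs and pilots satisfying this bound and that of Section F.1. Uniformly over the cells of leaves, $n_S/(NP(S))\to1$ and $NP(S)\gtrsim\log^2N$.

*Bias.* By (3), the bias is $O(\sum_ju_jh_j^s)$, where $u_j$ is the total volume of the level-$j$ leaves. For $j<j_*$, each such leaf has a child with a cell of mass $O(\log^2N/N)$. Applying (2) to the union of these cells gives $u_jh_j^m\lesssim\log^2N/N$. Either $u_j=0$, or (9) gives $u_jh_j^s\lesssim(\log^2N/N)^{1/t}$. Level $j_*$ contributes at most $N^{-s/m}$. The bias is therefore $o(N^{-1/2})$.

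*Variance.* We have $N\operatorname{Var}\hat\Lambda=\int v_N$, where on the cell $S$,
$$v_N=\frac{N|S|}{n_S}\cdot\frac1{n_S}\sum_{W_i\in S}\operatorname{Var}\big(\Psi_S(Y_i)/|S|\big).$$
By Jensen's inequality, $v_N\lesssim|S|/P(S)\le|S|^{-1}\int_S1/p$. These bounds are conditional expectations of one integrable function, so $(v_N)$ is uniformly integrable.

Almost every $w$ has $0<p(w)<\infty$ and is a Lebesgue point of both $p$ and the $L^2(dy)$-valued map $w\mapsto q(w)a_0(w,\cdot)$. Fix such a $w$, and let $S\subset A$ be its cell and leaf. The leaf shrinks to $w$, since each fixed cube has positive mass. Hence $n_S/(N|S|)\to p(w)$.

The same count estimate holds for dyadic subcubes of any fixed relative size. So, after rescaling, the empirical measures on the cells of $A$ converge weakly to uniform measures. For uniform measures $\int_A\ell_S=|S|$, because least squares residuals sum to zero. The polynomials $\ell_S$ depend continuously on the moments of the measures, so $|S|^{-1}\int_A\ell_S\to1$.

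Since $\|a-a_0\|_\infty\to0$, it follows that $\Psi_S/|S|\to q(w)a_0(w,\cdot)$ in $L^2(dy)$. By continuity of $f$, $v_N(w)$ tends to the integrand of $\sigma^2$. Vitali's theorem gives $\int v_N\to\sigma^2$.

*Normality.* By (2), each summand of $\sqrt N\hat\Lambda$ is at most a constant times
$$\frac{|S|}{\sqrt N\,P(S)}\le(c_0NP(S))^{-1/2}.$$
This tends to zero uniformly, and Lindeberg's theorem completes the proof. ∎

## Appendix G. Proof of Theorem 4

We use the standard doubly robust correction and two known facts.

- The supremum-norm $\epsilon$-entropy of $\mathcal H^s(L)$ is $O(\epsilon^{-d/s})$ [20].
- If a class of densities has Hellinger $\epsilon$-entropy at most $n\epsilon^2$, with $n\epsilon^2\ge1$, then some estimator with values in the class has squared Hellinger risk $O(\epsilon^2)$ from $n$ samples [21].

On the unit cube, squared Hellinger distance is at most supremum distance. Half of the sample therefore yields a member $\tilde p\tilde f$ of the class with
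$$\mathbb E\delta^2\lesssim N^{-s/(s+d)},\qquad \delta=\Big\|\sqrt{pf}-\sqrt{\tilde p\tilde f}\Big\|_2 .$$
Set each channel equal to $1$ where its input density vanishes. Marginalization gives $\|\sqrt p-\sqrt{\tilde p}\|_2\le\delta$. The triangle inequality then gives

$$\Big\|\big(\sqrt p+\sqrt{\tilde p}\big)\Big(\sqrt f-\sqrt{\tilde f}\Big)\Big\|_2\le4\delta. \tag{15}$$

Put $f'=\tilde f+1/N$ and $a=\log(f'/Mf')$, so that $|a|\lesssim\log N$. Put $\omega=q/\tilde p\le L$. With the other $n$ samples, form
$$\langle a\tilde f\rangle+\frac1n\sum_i\omega(W_i)\Big[a(W_i,Y_i)-\int(a\tilde f)(W_i,y)\,dy\Big].$$
Its conditional standard deviation is $O(N^{-1/2}\log N)$. Its conditional mean is
$$\langle af\rangle+\int\omega\,(p-\tilde p)\,a\,(f-\tilde f).$$
By (15), the bound $f,\tilde f\le L$ and the Cauchy–Schwarz inequality, the last integral is $O(\delta^2\log N)$. Finally, joint convexity gives
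$$0\le I(f)-\langle af\rangle=\langle\mathrm{kl}(f,f')\rangle-\langle\mathrm{kl}(Mf,Mf')\rangle\le\langle\mathrm{kl}(f,f')\rangle.$$
By (12), (15) and $q\le Lp$, the right side is $O((\delta^2+1/N)\log N)$. Taking expectations completes the proof. ∎

## References

[1] A. Rahimzamani and S. Kannan, "Potential conditional mutual information: Estimators and properties," arXiv:1710.05012, 2017.

[2] W. Gao, S. Kannan, S. Oh, and P. Viswanath, "Conditional dependence via Shannon capacity: Axioms, estimators and applications," arXiv:1602.03476, 2016.

[3] A. Rahimzamani, H. Asnani, P. Viswanath, and S. Kannan, "Estimators for multivariate information measures in general probability spaces," arXiv:1810.11551, 2018.

[4] O. C. Mesner and C. R. Shalizi, "Conditional mutual information estimation for mixed discrete and continuous variables with nearest neighbors," arXiv:1912.03387, 2019.

[5] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, 1995.

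[6] B. Laurent, "Efficient estimation of integral functionals of a density," *Ann. Statist.*, vol. 24, 1996.

[7] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.*, vol. 24, 1996.

[8] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, vol. 48, 2020.

[9] S. Khan and E. Tamer, "Irregular identification, support conditions, and inverse weight estimation," *Econometrica*, vol. 78, 2010.

[10] W. Mou, P. Ding, M. J. Wainwright, and P. L. Bartlett, "Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency," arXiv:2301.06240, 2023.

[11] S. Shirota, "Functional-specific information borrowing under limited overlap," arXiv:2610.41753, 2026.

[12] J. Dorn, "How much weak overlap can doubly robust t-statistics handle?" arXiv:2504.13273, 2025.

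[13] P. Zamolodtchikov, "A minimax theory of nonparametric regression under covariate shift," arXiv:2603.05897, 2026.

[14] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, 2008.

[15] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[16] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[17] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, "Semiparametric minimax rates," *Electron. J. Stat.*, vol. 3, 2009.

[18] P. M. Aronow and P. Lopatto, "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170, 2026.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

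[21] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.
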